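# The Cost of Learning with Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

Kalai and Kanade (2021) gave evidence that PQ-learning, a model of learning under arbitrary covariate shift, is harder than PAC learning. We determine how much harder it can be. Suppose that noiseless data can be fit efficiently by a $b$-bit hypothesis, as is the case for any properly learnable class of size $2^b$. Then PQ-learning to error $\epsilon$ takes time $2^{O(\sqrt{b\log(1/\epsilon)})}$, up to polynomial factors. More precisely, with $N$ labeled examples, $(1/\epsilon)^{(1+o(1))b/\log N}$ calls to the fitting algorithm are sufficient, and they are necessary for black-box learners. If exponentially secure pseudorandom functions exist, no algorithm improves these exponents by more than a constant factor in general. The same ratio governs the need for test data: at constant error, $\Theta(b/\log N)$ unlabeled test examples are necessary and sufficient.

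## 1 Introduction

In PQ-learning (Goldwasser et al., 2020), a learner receives examples from a distribution $P$ labeled by an unknown $f\in C$, and unlabeled examples from an unrelated distribution $Q$. Its classifier may reject inputs. It must rarely err on $Q$ and rarely reject on $P$.

Kalai and Kanade (2021) proved that this task is polynomially equivalent to reliable learning (Kalai et al., 2012). Under hardness assumptions, they also placed it strictly between PAC and agnostic learning. Conjunctions witness the first gap and parities the second. Their results leave the size of the first gap open. Could a class be easy to PAC learn and yet require exhaustive search to PQ-learn?

For proper learners the answer is no, and the largest possible gap can be identified. The table shows the worst-case number of calls to a proper noiseless learner needed for a class of size $2^b$, given $N$ labeled examples. Corollary 2 gives the range of parameters for the middle row.

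| Task | Number of calls |
|---|---|
| PAC learning | $1$ |
| PQ-learning | $(1/\epsilon)^{(1+o(1))\,b/\log N}$ |
| Agnostic learning | $2^{\Omega(b)}$, even for $N=2^{2^{o(b)}}$ |

Balancing examples against calls gives PQ-learning in time $2^{O(\sqrt{b\log(1/\epsilon)})}$. Under a cryptographic assumption, we construct a properly learnable class that requires this much time from every algorithm, up to the constant in the exponent. A subclass $C'$ is efficiently learnable improperly, yet takes time $|C'|^{\Omega(1)}$ to PQ-learn. So the separation from PAC learning can be fully exponential for improper learners, while for proper learners the exponent is exactly a square root.

### 1.1 The Flip-and-Fit Algorithm

First fit a classifier $c$ to the training data. Call a set of points *flippable* if the training data can still be fit when these points are added with labels opposite to $c$. Every set of points on which $c$ is wrong is flippable. On the other hand, each hypothesis that fits the training data differs from $c$ on roughly a $b/N$ fraction of $P$ at most. So $r$ random points from $P$ are flippable with probability at most about $2^b(b/N)^r$, which is small once $r$ is a little above $b/\log N$.

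Hence, if $c$ has error $\epsilon$ on $Q$, we can tell $Q$ from $P$ by searching $O(r/\epsilon)$ points for $r$ flippable ones. The search takes $O(1/\epsilon)^r$ calls. Boosting turns this test into a rule for rejecting single points.

### 1.2 Related work

The closest work is that of Patel and Vempala (2026). They learn intersections of $k$ halfspaces in $\mathbb R^n$ with margin $\gamma$ in time $2^{O(\sqrt{n\log(1/\gamma)\log k})}$, up to polynomial factors. As they observe, known lower bounds match this up to logarithmic factors in the exponent. Their algorithm samples a random halfspace consistent with many examples of one label and a few guessed examples of the other. The idea of such an unbalanced sample is theirs, and fact (F2) below is a counting analogue of their volume argument. Our reduction needs neither geometry nor a sampler, and it uses few test examples. The exact tradeoffs and the matching lower bounds appear to be new.

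Kanade and Thaler (2014) used polynomial approximation to learn majorities reliably in time $2^{\tilde O(\sqrt n)}$, and gave tradeoffs between time and examples for conjunctions. We do not claim improvements for those classes. Hopkins et al. (2022) give a general reduction from agnostic to noiseless learning that makes exponentially many calls.

Our test is a TDS learner in the sense of Klivans et al. (2024). Klivans et al. (2026) convert TDS learners into PQ-learners by a hybrid argument followed by boosting. We follow their plan, with a short gradient-descent analysis that tracks each resource separately.

The proof of Theorem 2 is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015). Blanc et al. (2025) combined pseudorandom functions with erasure list decoding to separate two noise models. Section 4.3 also combines these tools, and its decoder prunes a tree of prefixes much as Guruswami and Xing (2012) do.

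## 2 Preliminaries and Background

The domain $X$ is countable, logarithms are base 2, and we identify binary functions with subsets of $X$.

### 2.1 PQ Learning

For $h:X\to\{0,1,\bot\}$, write
$$\mathrm{err}_Q(h;f)=\Pr_{x\sim Q}[h(x)=1-f(x)],\qquad \mathrm{rej}_P(h)=\Pr_{x\sim P}[h(x)=\bot].$$

**Definition 1 (PQ-learner).** An $(\epsilon,\delta)$-PQ-learner for $C$ receives examples $(x,f(x))$ with $x\sim P$, and unlabeled *test examples* from $Q$. For all $P$, $Q$ and $f\in C$, with probability at least $1-\delta$ its output satisfies $\mathrm{err}_Q(h;f)\le\epsilon$ and $\mathrm{rej}_P(h)\le\epsilon$.

An *agnostic learner* receives examples from an arbitrary distribution on $X\times\{0,1\}$. With probability at least $1-\delta$, it must output a binary classifier whose error exceeds that of the best member of $C$ by at most $\epsilon$.

### 2.2 Fitters

**Definition 2 (Fitter).** Let $C\subseteq H$ with $|H|\le 2^b$ and $b\ge1$. A *$b$-bit fitter* for $C$ is a deterministic algorithm $\mathrm{FIT}$ that takes a finite set of labeled examples and either returns a consistent member of $H$ or fails. It never fails when some member of $C$ is consistent. It is *proper* if $H=C$.

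A fitter is a PAC learner by Occam's razor. Conversely, an efficient proper PAC learner yields an efficient randomized proper fitter: run it on the uniform distribution over the sample and check its output (Pitt and Valiant, 1988). After polynomially many repetitions, one random seed works with high probability for all inputs of a given length. So our upper bounds apply to such learners too.

A *black-box* learner is told $X$ and $b$, and accesses $C$ only through $\mathrm{FIT}$. It may evaluate returned hypotheses for free, and its classifier may also call $\mathrm{FIT}$. Its *number of calls* is the worst-case total for training and one prediction.

## 3 Reduction Results

Both algorithms in this section begin in the same way. For a parameter $\sigma$, draw a set $L$ of $\lceil (b+\ln(4/\delta))/\sigma\rceil$ labeled examples and let $c=\mathrm{FIT}(L)$. Call $L$ *good* if every $g\in H$ consistent with $L$ has $\mathrm{err}_P(g;f)\le\sigma$. By a union bound, $L$ is good with probability at least $1-\delta/4$.

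Let $\Delta_g=\{x:g(x)\ne c(x)\}$. A finite set $S$ is *flippable* if $\mathrm{FIT}$ does not fail on $L\cup\{(x,1-c(x)):x\in S\}$. We use two facts.

**(F1)** Every finite subset of $\Delta_f$ is flippable, because $f$ is consistent with the enlarged sample.

**(F2)** Suppose $L$ is good, and $z_1,\dots,z_r$ are independent with laws bounded pointwise by $P/\theta$. Then $\{z_1,\dots,z_r\}$ is flippable with probability at most $2^b(2\sigma/\theta)^r$.

For (F2), a flippable set lies in $\Delta_g$ for some $g\in H$ consistent with $L$. Each such $g$ has $P(\Delta_g)\le2\sigma$, and we take a union bound over $g$.

Algorithm 1 maintains a weight $\rho_t(x)\in[0,1]$ in favor of rejecting $x$. Each round compares the part of $P$ that is being rejected with the part of $Q$ that is not. While the latter contains many errors, the test separates the two and gives a direction in which to move $\rho_t$. The parameters are
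$$m=\Big\lceil\frac{2r}{\epsilon}\Big\rceil,\quad B=\frac{48}{\epsilon\delta},\quad J=\Big\lceil 4B\Big(\frac{16m}{\delta}\Big)^2\Big\rceil,\quad \eta=\frac{16m}{\delta J},\quad \sigma=\frac{\eta\delta\,2^{-b/r}}{64m}.$$

Let $\circ$ be a blank symbol. For $z\in(X\cup\{\circ\})^m$, set $F(z)=1$ if there are $r$ positions whose entries are not blank and form a flippable set. Repeated entries are allowed. Otherwise set $F(z)=0$.

> **Algorithm 1: Flip-and-Fit.**
>
> 1. Draw $L$, let $c=\mathrm{FIT}(L)$, and set $\rho_0\equiv0$.
> 2. For $t=0,\dots,J-1$:
>    - Let $P_t(x)\propto P(x)\max\{\rho_t(x),\eta\}$.
>    - Let $Q_t$ draw $x\sim Q$ and replace it by $\circ$ with probability $\rho_t(x)$.
>    - Draw $i$ uniformly from $\{1,\dots,m\}$. Independently draw $z_1,\dots,z_{i-1}\sim Q_t$ and $z_i,\dots,z_m\sim P_t$.
>    - Define $u_t(x)=F(z_1,\dots,z_{i-1},x,z_{i+1},\dots,z_m)-F(z)$.
>    - Let $\rho_{t+1}$ be $\rho_t+\eta u_t$, clipped to $[0,1]$.
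> 3. Draw $\tau$ uniformly from $\{0,\dots,J-1\}$. Return $h$, where $h(x)=\bot$ if $\rho_\tau(x)>1/2$ and $h(x)=c(x)$ otherwise.

**Lemma 1.** *For every good $L$, with probability at least $1-\delta/2$, Algorithm 1 returns $h$ with $\mathrm{err}_Q(h;f)\le\epsilon$ and $\mathrm{rej}_P(h)\le\epsilon$.*

We first deduce the main upper bound from the lemma.

**Theorem 1.** *Let $C$ have a $b$-bit fitter, let $r\ge1$ be an integer, and let $\epsilon,\delta\in(0,1/2)$. There is a black-box $(\epsilon,\delta)$-PQ-learner for $C$ that uses*

- *$2^{b/r}\,b\cdot\mathrm{poly}(r,1/\epsilon,1/\delta)$ labeled examples,*
- *$\mathrm{poly}(r,1/\epsilon,1/\delta)$ test examples, and*
- *$(9/\epsilon)^r\cdot\mathrm{poly}(r,1/\epsilon,1/\delta)$ calls.*

*Proof.* Sample $P_t$ by drawing $x\sim P$ and accepting it with probability $\max\{\rho_t(x),\eta\}$. The loop then makes at most $Jm/\eta$ draws from $P$ in expectation. Abort if it needs more than $4Jm/(\eta\delta)$, which happens with probability at most $\delta/4$. Together with the chance that $L$ is not good and with Lemma 1, the failure probability is at most $\delta$.

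The loop uses at most $Jm$ test examples, and $|L|$ has the stated size. One evaluation of $F$ takes at most $\binom mr\le(3e/\epsilon)^r\le(9/\epsilon)^r$ calls. One evaluation of $\rho_t$ takes at most $2J$ evaluations of $F$. Each draw in the loop, and each prediction, needs one evaluation of $\rho_t$. ∎

*Proof of Lemma 1.* Fix a good $L$. Let
$$e_t=Q_t(\Delta_f)=\mathbb E_Q[(1-\rho_t)\mathbf 1_{\Delta_f}],\qquad \Phi_t=B\,\mathbb E_P[\rho_t^2]+\mathbb E_Q[(1-\rho_t)^2].$$
Clipping increases neither square, and $|u_t|\le1$. Therefore
$$\Phi_{t+1}\le\Phi_t+2B\eta\,\mathbb E_P[\rho_tu_t]-2\eta\,\mathbb E_Q[(1-\rho_t)u_t]+(B+1)\eta^2.\tag{1}$$

Condition on the rounds before $t$, and write $\mathbb E_t$ for expectation over $i$ and $z$. Let $a_j$ be the mean of $F$ when its first $j$ entries come from $Q_t$ and the rest from $P_t$.

Since $P_t\le P/\eta$, fact (F2) gives
$$a_0\le m^r2^b(2\sigma/\eta)^r=(\delta/32)^r\le\delta/32.$$
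If $e_t\ge\epsilon/2$, the number of entries in $\Delta_f$ among $m$ draws from $Q_t$ is binomial with mean at least $r$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). In that case (F1) gives $a_m\ge1/2$.

We now bound the two middle terms of (1). Replacing $z_i$ by a fresh draw from $P_t$ does not change the law of $z$, so $\mathbb E_t\mathbb E_{P_t}[u_t]=0$. As $\rho_t$ is within $\eta$ of $\max\{\rho_t,\eta\}$,
$$\mathbb E_t\mathbb E_P[\rho_tu_t]\le\eta.$$
Blanking an entry cannot increase $F$, so $u_t(\circ)\le0$. Hence
$$\mathbb E_t\mathbb E_Q[(1-\rho_t)u_t]\ \ge\ \mathbb E_t\mathbb E_{Q_t}[u_t]=\frac1m\sum_{i=1}^m(a_i-a_{i-1})\ \ge\ \frac1m\Big(\frac12\mathbf 1[e_t\ge\epsilon/2]-\frac\delta{32}\Big).$$
Substituting in (1) and taking expectations,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+4B\eta^2+\frac{\eta\delta}{16m}-\frac\eta m\Pr[e_t\ge\epsilon/2].$$

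We have $\Phi_0=1$, $\ 4B\eta^2J\le1$ and $J\eta\delta/(16m)=1$. Summing over rounds shows that $\mathbb E\Phi_t\le3$ for all $t\le J$. Since $\Phi_J\ge0$, it also shows that
$$\Pr[e_\tau\ge\epsilon/2]\le\frac{3m}{\eta J}=\frac{3\delta}{16}.$$

Finally, $\mathrm{err}_Q(h;f)\le2e_\tau$ and $\mathrm{rej}_P(h)\le4\Phi_\tau/B$. By Markov's inequality, the rejection rate exceeds $\epsilon$ with probability at most $12/(B\epsilon)=\delta/4$. ∎

Taking $r=\lceil\sqrt{b/\log(1/\epsilon)}\,\rceil$ in Theorem 1 gives the following.

**Corollary 1.** *If a class over $\{0,1\}^n$ has a polynomial-time $b$-bit fitter whose hypotheses can be evaluated in polynomial time, then it is PQ-learnable in time $2^{O(\sqrt{b\log(1/\epsilon)})}\,\mathrm{poly}(n,1/\epsilon,1/\delta)$.*

The same bound holds for reliable learning, since Theorem 2 of Kalai and Kanade (2021) obtains each one-sided reliable learner from one run of a PQ-learner at accuracy $\Theta(\epsilon)$.

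As an example, consider functions that are the AND of a conjunction and a possibly negated parity. This class contains both of their examples and has $b=O(n)$. To fit it, take the most specific conjunction satisfied by the positive examples, then solve a linear system on the examples that satisfy that conjunction.

If we ignore the number of calls, the number of test examples can be made linear in $r$.

**Theorem 2.** *In the setting of Theorem 1, there is an $(\epsilon,\delta)$-PQ-learner that uses $2^{b/r}\,b\cdot\mathrm{poly}(r,1/\epsilon,1/\delta)$ labeled examples and $O\big((r\log(1/\epsilon)+\log(1/\delta))/\epsilon^2\big)$ test examples.*

The idea is that fewer than $r$ test examples specify a set of small $P$-mass containing every misclassified test example. The proof is in Appendix A.

## 4 Separation Results

Throughout this section $\delta=1/10$ and $\epsilon\le1/20$. The first two lower bounds rest on the following observation.

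**Lemma 2.** *Let the target be a finite set $A$ with $P(A)\le1/100$, and let $U_A$ be uniform on $A$. Suppose $Q=(1-p)P+pU_A$ with $4\epsilon\le p\le1/4$. Define*
$$W(h)=\Pr_{x\sim P}[h(x)=0]-\Pr_{x\sim U_A}[h(x)=0].$$
*The output of a PQ-learner satisfies $\mathbb E\,W(h)\ge0.44$.*

*Proof.* When the learner succeeds, $\Pr_{U_A}[h=0]\le\epsilon/p\le1/4$ and
$$\Pr_P[h\ne0]\le\epsilon+\frac{\epsilon}{1-p}+\frac1{100}<0.15.$$
So $W\ge0.6$ with probability at least $0.9$, and $W\ge-1$ always. ∎

### 4.1 Lower Bound on the Number of Calls

The small concepts in the next construction let the fitter answer uninformatively, unless the learner guesses $t+1$ points of the target at once.

**Theorem 3.** *Let $N\ge1/\epsilon$ and $t\ge1$ be integers. There is a family of classes of size at most $(11N)^t+2$, each with a proper fitter, such that any black-box PQ-learner for this family using $N$ labeled examples makes at least $\frac15(5\epsilon)^{-t}$ calls. This holds even if $Q$ is known exactly.*

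*Proof.* Let $X$ have $n=10N$ points, and let $a=\lceil4\epsilon n\rceil\le4.1\epsilon n$. For a set $A$ of size $a$, let $C_A$ consist of $A$, $X$, and all sets of size at most $t$.

Define $\mathrm{FIT}_0$ as follows. It returns the set of positive examples if that set is consistent and has size at most $t$. Otherwise it returns $X$ if $X$ is consistent, and fails if not. Let $\mathrm{FIT}_A$ be the same, except that it returns $A$ when $\mathrm{FIT}_0$ fails and $A$ is consistent. Then $\mathrm{FIT}_A$ is a proper fitter for $C_A$. It differs from $\mathrm{FIT}_0$ only on inputs with more than $t$ distinct positive examples, all in $A$.

Choose the target $A$ uniformly. Let $P$ be uniform on $X\setminus A$ and $Q$ uniform on $X$. Lemma 2 applies with $p=a/n$.

Condition on the learner's coins and all its examples, and let $S$ be the set of training points. Then $A$ is a uniform $a$-subset of $X\setminus S$. Any fixed $t+1$ distinct points lie in $A$ with probability at most $(a/(n-N))^{t+1}\le(5\epsilon)^{t+1}$.

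Suppose the learner makes $T$ calls. Let $h_0$ be the classifier obtained by answering all calls with $\mathrm{FIT}_0$, predicting arbitrarily if the budget $T$ is exceeded. Under our conditioning, $h_0$ is fixed, and so are the calls that determine each $h_0(x)$. The true output satisfies $h(x)=h_0(x)$ unless $\mathrm{FIT}_A$ differs on one of those calls. Thus
$$\Pr[h(x)\ne h_0(x)]\le T(5\epsilon)^{t+1}\qquad\text{for every }x.$$
Each point has weight at most $1/a$ in $W$, so
$$\mathbb E\,W(h)\le\mathbb E\,W(h_0)+\frac na\,T(5\epsilon)^{t+1}\le \mathbb E\,W(h_0)+\frac54\,T(5\epsilon)^t.$$

Moreover,
$$\mathbb E\,W(h_0)=\sum_{x:\,h_0(x)=0}\Big(\frac{\Pr[x\notin A]}{n-a}-\frac{\Pr[x\in A]}{a}\Big).$$
For $x\notin S$ we have $\Pr[x\in A]\ge a/n$, so that term is at most zero. The sum is therefore at most $N/(n-a)<0.14$. Removing the conditioning and applying Lemma 2 gives $\frac54T(5\epsilon)^t\ge0.3$. ∎

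**Corollary 2.** *Let $T(b,N,\epsilon)$ be the least number of calls with which a black-box learner, given $N$ labeled examples and a proper fitter, PQ-learns every class of size at most $2^b$. Suppose $\log(b/\epsilon)=o(\log N)$, $\ \log N=o(b)$ and $\epsilon\to0$. Then*
$$\log T(b,N,\epsilon)\cdot\log N=(1+o(1))\,b\log(1/\epsilon).$$
*For fixed $\epsilon\le1/20$, the same holds up to a constant factor.*

*Proof.* Apply Theorem 1 with $r=\lceil b/(\log N-O(\log(b/\epsilon)))\rceil$, and Theorem 3 with $t=\lfloor(b-1)/\log(11N)\rfloor$. Both parameters are $(1+o(1))b/\log N$ and tend to infinity. ∎

The classes in Theorem 3 have VC dimension at most $t+1$, however large $N$ is. So $b$ cannot be replaced by the VC dimension in Theorem 1.

### 4.2 Lower Bound on the Number of Test Examples

**Theorem 4.** *For integers $1\le t\le N$, there is a class of size at most $(200N)^t+2$ for which every PQ-learner with $N$ labeled examples needs more than $t/(400\epsilon)$ test examples, whatever its running time.*

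*Proof.* Take a prime $q$ with $100N\le q\le200N$, and let $X=\mathbb F_q^2$. The class consists of the constant functions and the graphs of polynomials of degree less than $t$. Let $A$ be the graph of a uniformly random such polynomial $\phi$. Let $P$ be uniform on $X$, and let $Q=(1-4\epsilon)P+4\epsilon U_A$.

Suppose the learner uses at most $t/(400\epsilon)$ test examples. Let $h_0$ be its output when all training labels are replaced by 0. Then $h=h_0$ with probability at least $1-N/q\ge0.99$.

By Markov's inequality, with probability at least $0.99$ fewer than $t$ test examples come from the component $U_A$. On this event, condition on the coins, the unlabeled training points, the test examples, and the component from which each was drawn. This fixes $h_0$, while $\phi(y)$ remains uniform for all but at most $t$ values of $y$. A column $\{y\}\times\mathbb F_q$ with $\phi(y)$ uniform contributes zero to $\mathbb E\,W(h_0)$. Every other column contributes at most $1/q$.

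Hence $\mathbb E\,W(h_0)\le t/q+0.01\le0.02$, and so $\mathbb E\,W(h)\le0.04$. This contradicts Lemma 2. ∎

Fix $\epsilon$, and suppose $b^{\beta}\le N\le2^{b/\beta}$ for a large enough constant $\beta$. By Theorems 2 and 4, the worst-case number of test examples for a class of size $2^b$ is $\Theta(b/\log N)$.

### 4.3 Hardness Beyond Black-Box Learners

A learner that can read the fitter's code might evade Theorem 3. To rule this out, we need a fitter that holds no secrets and still finds the target from any sufficiently large set of its points.

**Assumption 1.** There are a constant $\alpha>0$ and a polynomial-time computable family $G_s:\{0,1\}^\kappa\to\{0,1\}$, with keys $s\in\{0,1\}^\kappa$, such that the following holds for all large $\kappa$. No oracle circuit of size $2^{\alpha\kappa}$ distinguishes $G_s$, for uniform $s$, from a random function with advantage $1/2$.

Here we regard a learner as a circuit that maps its examples, its coins and a point $x$ to $h(x)$. The circuit may depend arbitrarily on the class.

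**Theorem 5.** *Under Assumption 1 there is a constant $w_0$ with the following property. Let $w\ge w_0$ be a power of two, and let $k\ge1$ and $\ell$ be integers with $50k\le\ell\le wk$. Put $\kappa=wk$ and $\epsilon=4^{-k-2}$. There are classes $C'\subseteq C$ over $\{0,1\}^{\ell+1}$, specified by a public string of length $\mathrm{poly}(\kappa)$, such that:*

1. *$\log|C'|\le\kappa+1$ and $\log|C|\le4w\ell$;*
2. *given the public string, $C$ can be evaluated and properly fit in time polynomial in $\kappa$ and the sample size;*
3. *every PQ-learner for $C'$, and hence for $C$, that uses at most $2^{\ell/2}$ labeled examples has size at least $2^{\alpha\kappa/2}$.*

Before the proof we record three consequences, writing $b=4w\ell$.

- **The tradeoff is optimal.** With $N=2^{\ell/2}$ examples, the bound is $(1/\epsilon)^{\Omega(b/\log N)}$, as in Theorem 1.
- **The running time is optimal.** Take $\ell=\kappa$. Reading more than $2^{\ell/2}$ examples is itself costly, so every learner has size $2^{\Omega(\kappa)}=2^{\Omega(\sqrt{b\log(1/\epsilon)})}$, as in Corollary 1.
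- **Improper learners can leave a fully exponential gap.** Take $k=1$ and $\ell=\kappa$. The fitter for $C$ PAC learns $C'$ in polynomial time. Yet PQ-learning $C'$ to error $1/64$ needs size $|C'|^{\Omega(1)}$.

*Proof.* **The classes.** For each nonempty binary string $u$ of length at most $\kappa$ and each $z\in\{0,1\}^\ell$, declare that $u$ *blocks* $z$ with probability $1/w$. Make these events $9w^2\ell$-wise independent. Concretely, the public string is a random polynomial of degree less than $9w^2\ell$ over $\mathbb F_{2^{\kappa+\ell+1}}$. The string $u$ blocks $z$ if the value of this polynomial at an injective encoding of $(u,z)$ begins with $\log w$ zeros.

Say that $z$ *survives* $u$ if no nonempty prefix of $u$, including $u$ itself, blocks $z$. For a key $s$, let $A_s$ be the set of $z$ that survive $s$. Padding $z$ with zeros when it is an input to $G_s$, define
$$c_s=\{(z,G_s(z)):z\in A_s\}.$$
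Let $C'$ consist of the constant functions and all $c_s$. Let $C$ also contain all sets of at most $3w$ points. There are at most $2^{3w(\ell+2)}$ such sets, and part 1 follows.

Put $\Lambda=3w\ell$. We claim that most public strings have two properties.

- (i) For every set $S\subseteq\{0,1\}^\ell$ of size $3w$, fewer than $\Lambda$ nonempty strings are survived by all members of $S$.
- (ii) At least $99\%$ of keys satisfy $|A_s|\ge8\epsilon2^\ell$.

Suppose (i) fails for $S$. The surviving strings are closed under taking prefixes. So there is a rooted binary subtree with exactly $\Lambda$ non-root nodes, none of which blocks a member of $S$. There are at most $4^{\Lambda+1}$ such trees and at most $2^\Lambda$ sets $S$. Each pair involves $3w\Lambda=9w^2\ell$ independent events, so it has probability $(1-1/w)^{3w\Lambda}\le16^{-\Lambda}$. Thus (i) fails with probability at most $4\cdot2^{-\Lambda}$.

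For (ii), fix $s$. The events $z\in A_s$ are pairwise independent, because $2\kappa\le9w^2\ell$. Each has probability $\mu=(1-1/w)^{wk}\ge4^{-k}=16\epsilon$. By Chebyshev's inequality, $|A_s|<\mu2^\ell/2$ with probability at most $4/(\mu2^\ell)\le2^{-46}$. By Markov's inequality, (ii) fails with probability at most $100\cdot2^{-46}$. Fix a public string with both properties.

**The fitter.** Fail if some point appears with both labels. If there are at most $3w$ positive points, return them. If there are no negative points, return the constant 1.

In the remaining case only a concept $c_s$ can be consistent. Fail if two positive points have the same first part $z$. Otherwise let $S$ consist of $3w$ of these first parts. Explore the binary tree from its root, expanding only strings survived by all of $S$. By (i), this examines at most $2\Lambda$ nonempty strings. It reaches every key $s$ for which $c_s$ is consistent, so it remains to check each key reached against the sample. This proves part 2.

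**Hardness.** Let the target be $c_s$, let $P$ be uniform on the points $(z,1-G_s(z))$, and let $Q$ be uniform on $\{0,1\}^{\ell+1}$. All training labels are 0. So the learner's input can be generated with oracle access to $G_s$ alone.

Given a learner of size $T$ using $N\le2^{\ell/2}$ labeled examples, we build a distinguisher with oracle $G$. It simulates the learner to obtain $h$. It then draws $v=20/\epsilon^2\le2^{17k}$ fresh uniform strings $z$, and accepts if the average of
$$Y(z)=\mathbf 1[h(z,G(z))\ne0]-\mathbf 1[h(z,1-G(z))\ne0]$$
is at least $2.5\epsilon$. By Chebyshev's inequality, an average of $v$ independent variables in $[-1,1]$ deviates from its mean by $2.5\epsilon$ or more with probability at most $1/125$.

Suppose that $G=G_s$, that $|A_s|\ge8\epsilon2^\ell$, and that the learner succeeds. Let $e_1$ and $e_0$ be the $Q$-masses of its errors on $c_s$ and on the support of $P$, so that $e_0+e_1\le\epsilon$. The first indicator in $Y$ has mean at least $8\epsilon-2e_1$. The second has mean at most $\epsilon+2e_0$. Thus $\mathbb E_zY\ge5\epsilon$. For a uniform key, the distinguisher therefore accepts with probability at least $0.99\cdot0.9\cdot0.99>0.88$.

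Now suppose $G$ is a random function. The fresh strings differ from each other and from the training strings, except with probability at most $v(N+v)/2^\ell\le2^{-7}$. Condition on such a choice of strings and on the learner's input and coins. The fresh bits $G(z)$ are then independent and uniform, and flipping $G(z)$ negates $Y(z)$. So the variables $Y(z)$ are independent with mean zero. The distinguisher accepts with probability at most $0.02$.

Its advantage exceeds $1/2$, and its coins can be fixed by averaging. Its size is at most $2^{17\kappa/w}\,T\,\mathrm{poly}(\kappa)$, which is at most $2^{\alpha\kappa/2}\,T$ when $w_0$ is large. Assumption 1 now gives part 3. ∎

### 4.4 Comparison with Agnostic Learning

For black-box agnostic learning, even a doubly exponential number of examples gives no comparable saving.

**Lemma 3.** *For integers $1\le t\le N$, there is a family of classes of size $O(2^t\,t\log(2N))$, each with a proper fitter, such that any black-box agnostic learner for this family using $N$ examples makes at least $\frac14(\frac12+4\epsilon)^{-t}$ calls.*

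The argument parallels that of Theorem 3 and appears in Appendix A.

## References

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 2015.

G. Blanc, Y. Huang, T. Malkin, and R. A. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

V. Guruswami and C. Xing. Folded codes from function field towers and improved optimal rate list decoding. *STOC*, 2012.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

A. T. Kalai and V. Kanade. Efficient learning with arbitrary covariate shift. *ALT*, 2021.

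A. T. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *J. Comput. Syst. Sci.*, 2012.

V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

A. R. Klivans, K. Stavropoulos, and A. Vasilyan. Testable learning with distribution shift. *COLT*, 2024.

A. R. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.

S. Patel and S. S. Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 1988.

D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.

## A Proofs from Sections 3 and 4

*Proof of Theorem 2.* Choose $M=O((r\log(1/\epsilon)+\log(1/\delta))/\epsilon)$, with $M\ge r$, so that $K=r(eM/r)^r$ satisfies $Ke^{-\epsilon(M-r)/2}\le\delta/8$. Put
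$$n_0=\lceil4\epsilon^{-2}\ln(8K/\delta)\rceil,\qquad \sigma=\frac{\delta\,2^{-b/r}}{16n_0}.$$
Draw $L$ and compute $c$ as in Section 3, and assume $L$ is good. Draw a sample $U$ of $M$ test examples, and independent samples $Z_1,\dots,Z_r$ of $n_0$ points each from $P$.

Call a set $S$ *$j$-extendable* if $S\cup\{z_1,\dots,z_j\}$ is flippable for some $z_1\in Z_1,\dots,z_j\in Z_j$. For $1\le j\le r$, and for each set $S$ given by fewer than $r$ positions of $U$, let
$$V(S,j)=\{x:S\cup\{x\}\text{ is }(j-1)\text{-extendable}\}.$$
There are at most $K$ choices of the positions and $j$. Let $\mathcal V$ consist of those $V(S,j)$ that are disjoint from $Z_j$. Each of the following events fails with probability at most $\delta/8$.

- (a) *The empty set is not $r$-extendable.* By (F2), the failure probability is at most $n_0^r2^b(2\sigma)^r=(\delta/8)^r$.
- (b) *Every $V\in\mathcal V$ has $P(V)\le\epsilon^2/4$.* The set $V(S,j)$ does not depend on $Z_j$, so the failure probability is at most $Ke^{-n_0\epsilon^2/4}$.
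- (c) *Every $V(S,j)$ containing $U\cap\Delta_f$ has $Q(\Delta_f\setminus V(S,j))\le\epsilon/2$.* At least $M-r$ points of $U$ are independent of $V(S,j)$, so the failure probability is at most $Ke^{-\epsilon(M-r)/2}$.

Assume all three hold. Consider the statement that every $S\subseteq U\cap\Delta_f$ with $|S|\le r-j$ is $j$-extendable. It is true for $j=0$ by (F1), and false for $j=r$ by (a). Take the least $j$ for which it is false, with witness $S$, and let $V^*=V(S,j)$.

By minimality of $j$, the set $V^*$ contains $U\cap\Delta_f$. Since $S$ is not $j$-extendable, $V^*$ is disjoint from $Z_j$. So $V^*\in\mathcal V$, and (c) gives $Q(\Delta_f\setminus V^*)\le\epsilon/2$.

The learner does not know which member of $\mathcal V$ is $V^*$, so it covers them greedily. It draws $M'$ fresh test examples and starts with $R=\emptyset$. While some $V\in\mathcal V$ has more than an $\epsilon/4$ fraction of these examples in $V\setminus R$, it adds $V$ to $R$. It then rejects on $R$ and predicts with $c$ elsewhere. At most $4/\epsilon$ sets are added, so (b) gives $P(R)\le\epsilon$.

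Before the fresh examples are drawn, there are at most $(K+1)^{4/\epsilon}$ possibilities for $V^*\setminus R$. By the Chernoff bound, a set of $Q$-mass above $\epsilon/2$ has empirical mass at most $\epsilon/4$ with probability at most $e^{-\epsilon M'/16}$. Thus
$$M'=O\big(\epsilon^{-2}\log K+\epsilon^{-1}\log(1/\delta)\big)$$
examples ensure $Q(V^*\setminus R)\le\epsilon/2$, except with probability $\delta/8$. The error is then $Q(\Delta_f\setminus R)\le\epsilon$.

The total failure probability is at most $3\delta/4$. Since $\log K=O(r\log(1/\epsilon)+\log(1/\delta))$, both sample sizes are as stated. ∎

*Proof of Lemma 3.* Let $X$ have $n=100N^2$ points. There is a family $\mathcal U$ of $\lceil2^t\,t\ln(2n)\rceil$ functions that realizes every labeling of every $t$ points. Indeed, a random family of this size fails with probability less than $(2n)^te^{-t\ln(2n)}=1$. Add the constant functions to $\mathcal U$.

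For $g:X\to\{0,1\}$, let $C_g=\mathcal U\cup\{g\}$. Let $\mathrm{FIT}_0$ return the first consistent member of $\mathcal U$, and fail if there is none. Let $\mathrm{FIT}_g$ be the same, except that it returns $g$ when $\mathrm{FIT}_0$ fails and $g$ is consistent. The two differ only on inputs with more than $t$ distinct points, all labeled according to $g$.

Choose $g$ uniformly. Let $x$ be uniform on $X$, and let its label equal $g(x)$ with probability $\frac12+4\epsilon$. A classifier $h$ has error $\frac12-4\epsilon+8\epsilon\,d(h)$, where $d(h)=\Pr_x[h(x)\ne g(x)]$. An agnostic learner therefore achieves $d(h)\le1/8$ with probability at least $0.9$. This gives $\mathbb E\,d(h)<0.22$.

With probability at least $0.99$, the $N$ training points are distinct. Condition on such a labeled sample and on the coins. The values of $g$ are then independent. They are uniform off the sample, and none takes a given value with probability above $\frac12+4\epsilon$.

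Let $h_0$ be the fixed classifier obtained with $\mathrm{FIT}_0$. It satisfies $\mathbb E\,d(h_0)\ge\frac12(1-N/n)\ge0.495$. As in Theorem 3, a learner making $T$ calls has $\Pr[h(x)\ne h_0(x)]\le T(\frac12+4\epsilon)^{t+1}$ for every $x$. Removing the conditioning,
$$0.22>\mathbb E\,d(h)\ge0.49-T\big(\tfrac12+4\epsilon\big)^{t+1},$$
and the lemma follows. ∎
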